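# Delay jitter amplifies biased errors in asynchronous approximate value iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** In asynchronous approximate value iteration (A2VI), $d$ agents solve a Markov decision problem with discount $\gamma$, using delayed information and backups with biased errors of size at most $\epsilon$. The worst-case limiting value error, $\epsilon/(1-\gamma)$, does not depend on the delays. We show that the quality of the policy does, and determine how. Let $h$ bound the age of the information, measured in accumulated step-size. For small $h$, the worst-case loss of the greedy policy at typical times has order
$$\frac{\epsilon}{1-\gamma}\,\min\Big\{\frac{e^{\Theta(hd)}-1}{h},\ \ \frac1{\sqrt{1-\gamma}}+\frac h{1-\gamma}\Big\}.$$
For an unrestricted number of agents we find the exact leading constant as $h$ and $1-\gamma$ tend to zero. The amplification is caused by variation in the delays. Holding messages back until they all have the same age removes it.

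## 1 Introduction

Reinforcement learning in large systems combines two imperfections. Function approximation introduces errors that neither vanish nor average out. Distributing the work forces each agent to use old information about the others. For value iteration, neither imperfection threatens stability. **This paper determines how much the second magnifies the effect of the first on the learned policy.**

### 1.1 Motivation, related work and contributions

Ramaswamy, Bhatnagar and Quevedo [10] studied asynchronous stochastic approximation with biased errors, with A2VI as the main application. Their assumptions make the delays vanish on the time scale of the step-sizes, so their limit theory does not see the quality of communication. Yet their experiments, on a two-agent quadratic problem, suggest that better communication offsets bias.

Their Theorem 4 states that A2VI converges to a point with Bellman residual at most $d\epsilon$. Convergence to a point can fail when the errors vary (see Section 6), and we do not use that statement. Together with the experiments, however, it suggests a question. *If the delays do not vanish, how do the residual and the policy depend on the age of the information and on the number of agents?*

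The classical bound on the loss of the greedy policy is $2\gamma\epsilon/(1-\gamma)^2$ [3]. It is tight for value iteration with full steps [12]. It uses only the value error, so it is insensitive to delays. Better dependence on $\gamma$ can be obtained by changing the output or the algorithm [12, 14].

For synchronous averaged iterations, residual bounds were developed in [2, 7, 5] and extended to inexact iterations by Bravo, Cominetti and Pavez-Signé [6]. Applied over a window of length $1/(1-\gamma)$, the bound of [6] gives loss $O(\epsilon(1-\gamma)^{-3/2})$ without delays, and we do not claim that order as new. Recent asynchronous theory makes the effect of delays vanish [11], or has no delays and vanishing bias [15].

Our contributions concern the remaining case, in which delay and bias both persist.

1. The classical bound can be multiplied by $h+\sqrt{1-\gamma}$, for any number of agents (Theorem 1).
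2. For $h\le 1/50$ and every discount, the residual is at most $2\epsilon(e^{O(hd)}-1)/h$ most of the time (Theorem 2). At $h=0$ this has the order $d\epsilon$ proposed in [10].
3. One family of examples matches both bounds at all times, up to constant factors and the constant in the exponent (Theorem 3). Thus delays start to matter when $h$ exceeds the order of $\max\{1/d,\sqrt{1-\gamma}\}$.
4. The worst loss over all numbers of agents is asymptotic to $\epsilon\big(h+\sqrt{h^2+8(1-\gamma)}\big)/\big(2(1-\gamma)^2\big)$ (Theorem 4).
5. Deliberately using older messages can improve the worst case by an unbounded factor (Corollary 1).

### 1.2 Tool set

We pass to a delay differential inclusion, after a stability argument adapted from Tsitsiklis [13]. Theorem 1 adds delays to the two-time recursion of [2, 7, 6]. Theorem 2 uses a Lyapunov function built from queue lengths in the sense of Loynes [9], taken at many service rates at once. Theorem 4 compares control problems through a causal coupling, an idea found for instance in [1]. Our coupling is a lagged, blockwise version of reflection coupling [8].

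### 1.3 Value iteration with several agents

Agent $i\in\{1,\dots,d\}$ maintains the value of state $i$:
$$J_{n+1}(i)=J_n(i)+\alpha_n(i)\Big[T_i\big(J_{n-\tau_{1i}(n)}(1),\dots,J_{n-\tau_{di}(n)}(d)\big)-J_n(i)+e_n(i)+M_{n+1}(i)\Big].\tag{1}$$
Here $\alpha_n(i)=a(\nu(n,i))\mathbf 1\{i\in Y_n\}$, the set $Y_n\neq\emptyset$ contains the active agents, and $\nu(n,i)$ counts the updates of agent $i$. The delays satisfy $0\le\tau_{ji}(n)\le n$. The approximation error is $e_n$ and the noise is $M_{n+1}$. This is A2VI with the mean field $TJ-J$ used in Sections 6 and 7 of [10].

### 1.4 Organization

Sections 2 and 3 give notation and assumptions. Section 4 proves stability. Sections 5, 6 and 7 contain the upper bounds, the lower bound and the exact constant. Section 8 applies the results to communication schemes.

## 2 Definitions and notation

**[Bellman operator]** The action sets are finite, $0<\gamma<1$, and
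$$T_iJ=\min_a\Big[c(i,a)+\gamma\sum_jp(j\mid i,a)J(j)\Big].$$
This is a $\gamma$-contraction in the maximum norm $\|\cdot\|$, with fixed point $J^*$. We write $\delta=1-\gamma$.

**[Residual and loss]** Put $\rho(J)=\|TJ-J\|$. Let $\operatorname{Loss}(J)$ be the largest $\|J^\pi-J^*\|$ over policies $\pi$ greedy for $J$, where $J^\pi$ is the cost of $\pi$. Such a policy satisfies $\|J^\pi-J\|\le\rho(J)/\delta$ and $\|J^\pi-TJ\|\le\gamma\|J^\pi-J\|$. Hence
$$\operatorname{Loss}(J)\le\gamma\rho(J)/\delta+\gamma\|J-J^*\|.\tag{2}$$

**[Clocks and ages]** Put $t_i(n)=\sum_{m<n}\alpha_m(i)$ and $t(n)=\frac1d\sum_it_i(n)$. The *age* on the link from $j$ to $i$ is $t(n)-t(n-\tau_{ji}(n))$.

**[Upper density]** The upper density of $A\subset\mathbb N$ is
$$\limsup_{N\to\infty}\frac1{t(N)}\sum_{n<N,\ n\in A}\big(t(n+1)-t(n)\big).$$

**[Two scales]** Put $\omega=h+\sqrt\delta$ and $E_h(u)=\int_0^ue^{hs}\,ds$. Thus $E_0(u)=u$, and $E_h(u)=(e^{hu}-1)/h$ for $h>0$.

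## 3 Assumptions

All conditions are understood almost surely.

**(A1)** $\limsup_n\|e_n\|\le\epsilon$, for a constant $\epsilon>0$.

**(A2)** The step-sizes are deterministic, $0<a(n)<1$, $\sum a(n)=\infty$ and $\sum a(n)^2<\infty$.

**(A3)** $J_n,Y_n,M_n$ are adapted to a filtration $(\mathcal F_n)$. Further, $\mathbb E[M_{n+1}\mid\mathcal F_n]=0$ and $\mathbb E[\|M_{n+1}\|^2\mid\mathcal F_n]\le K_0(1+\max_{m\le n}\|J_m\|^2)$ for a constant $K_0$.

**(A4)** The clocks are balanced: $t(n)\to\infty$, and for every $i$ and $W>0$,
$$\max\big\{|t_i(m)-t_i(n)-t(m)+t(n)|:\ m\ge n,\ t(m)\le t(n)+W\big\}\to0.$$

**(A5)** The ages are bounded, and their limit points on the link from $j$ to $i$ lie in $[\ell_{ji},\ell_{ji}+h]$, for constants $\ell_{ji},h\ge0$.

We call $h$ the *jitter* and $\ell=\max\ell_{ji}$ the *latency*. The main case is $\ell=0$, where $h$ is simply an asymptotic bound on the age. Assumption (A4) is the property that balanced step-sizes [4, 10] are designed to give. The delay conditions of [10] correspond to $h=\ell=0$.

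## 4 Stability and the limiting inclusion

For continuous $x:\mathbb R\to\mathbb R^d$, define
$$[F_i^-(t),F_i^+(t)]=\big\{T_i\big(x_1(t-\sigma_1),\dots,x_d(t-\sigma_d)\big)+e:\ \sigma_j\in[\ell_{ji},\ell_{ji}+h],\ |e|\le\epsilon\big\}.$$
The set on the right is a continuous image of a box, so it is an interval. Its endpoints are continuous in $t$. A *solution* is a bounded Lipschitz function on all of $\mathbb R$ with
$$\dot x_i(t)+x_i(t)\in[F_i^-(t),F_i^+(t)]\quad\text{for all $i$ and almost all }t.\tag{3}$$

Filippov's selection lemma provides Borel functions $\sigma_{ji}(t)$ and $e_i(t)$, in the ranges above, such that
$$x_i(t)=\int_0^\infty e^{-r}g_i(t-r)\,dr,\qquad g_i(t):=T_i\big((x_j(t-\sigma_{ji}(t)))_j\big)+e_i(t).\tag{4}$$
Contractivity now gives $\|x(t)-J^*\|\le\epsilon/\delta$ and $\|\dot x(t)\|\le2\epsilon/\delta$. Subtracting (4) from $T_ix(t)$ gives
$$\rho(x(t))\le\epsilon+\gamma\int_0^\infty e^{-r}\max_{0\le u\le r+h+\ell}\|x(t)-x(t-u)\|\,dr.\tag{5}$$

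Let $\bar x(t)=J_n$ for $t\in[t(n),t(n+1))$.

**Lemma 1.** *Under (A1)–(A5), almost surely $(J_n)$ is bounded, and every sequence $s_l\to\infty$ has a subsequence along which $\bar x(s_l+\cdot)$ converges locally uniformly to a solution. In particular, $\limsup\|J_n-J^*\|\le\epsilon/\delta$.*

*Proof.* Put $G_n=1+\max_{m\le n}\|J_m\|$. Define $w_0=0$ and $w_{n+1}(i)=(1-\alpha_n(i))w_n(i)+\alpha_n(i)M_{n+1}(i)$. The martingale $\sum_n\alpha_n(i)M_{n+1}(i)/G_n$ is bounded in $L^2$, so it converges. Kronecker's lemma, with the increasing unbounded weights $G_n/\prod_{m\le n}(1-\alpha_m(i))$, gives $w_{n+1}/G_n\to0$.

Let $z_n=J_n-w_n$. By (1), $z_{n+1}(i)$ is a convex combination of $J_0(i)$ and the past terms $T_i(\cdots)+e_m(i)$. Therefore $\|J_{n+1}\|\le(\gamma+o(1))G_n+C$ for a finite random $C$. It follows that $G_n$ is bounded and $w_n\to0$.

We have $z_{n+1}(i)-z_n(i)=\alpha_n(i)f_n(i)$, where $f_n(i)=T_i(\cdots)+e_n(i)-z_n(i)$ is bounded. By (A4) and the Arzelà–Ascoli theorem, a subsequence of the shifts converges to a bounded Lipschitz $x$.

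Fix $u<u'$. By (A1) and (A5), $f_n(i)\le\max_{[u,u']}(F_i^+-x_i)+o(1)$ uniformly over those $n$ with $t(n)-s_l\in[u,u']$. Summing and using (A4),
$$x_i(u')-x_i(u)\le(u'-u)\max_{[u,u']}(F_i^+-x_i).$$
The corresponding lower bound holds with $F_i^-$. This gives (3) wherever $x$ is differentiable. ∎

## 5 Analysis of the residual

### 5.1 A bound for any number of agents

For a solution $x$ and $u\ge0$, put
$$D(u)=\frac{\delta}{2\epsilon}\sup_t\|x(t+u)-x(t)\|.$$
Let $k\in(0,1)$ solve $1-k^2=\gamma e^{-kh}$. Since $k^2\le\delta+kh$, we have $k\le\omega$.

**Lemma 2.** *Every solution satisfies $D(u)\le1-e^{-ku}\le\omega u$.*

*Proof.* Let $S=\sup_{u\ge0}(D(u)-1+e^{-ku})$, which is finite and nonnegative. Two delays on the same link differ by at most $h$. Hence
$$\frac\delta{2\epsilon}|g_i(s)-g_i(s')|\le\delta+\gamma\big(1-e^{-k(|s-s'|+h)}+S\big)=1-(1-k^2)e^{-k|s-s'|}+\gamma S.$$
By (4),
$$x_i(t+u)-x_i(t)=\int_0^u\!\!\int_0^\infty e^{-r-r'}\big[g_i(t+u-r)-g_i(t-r')\big]\,dr'\,dr.$$
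The weight $e^{-r-r'}$ has total mass $1-e^{-u}$. Its integral against $e^{-k(u-r+r')}$ is $(e^{-ku}-e^{-u})/(1-k^2)$. Thus $D(u)\le1-e^{-ku}+\gamma S$. So $S\le\gamma S$, and $S=0$. ∎

**Theorem 1.** *Under (A1)–(A5), almost surely*
$$\limsup_n\rho(J_n)\le\frac{2(1+\ell)\omega\epsilon}{\delta}-\epsilon,\qquad \limsup_n\operatorname{Loss}(J_n)\le(1+\ell)\big(h+\sqrt{1-\gamma}\big)\frac{2\gamma\epsilon}{(1-\gamma)^2}.$$

*Proof.* Insert Lemma 2 in (5), and use
$$\gamma\int_0^\infty e^{-r}\big(1-e^{-k(r+h+\ell)}\big)dr=\gamma-(1-k)e^{-k\ell}\le(1+\ell)k-\delta.$$
Lemma 1 transfers the resulting bound to the iterates, and (2) gives the loss. ∎

### 5.2 A bound for any discount

In this subsection $\ell=0$ and $h\le1/50$. We feed the increments of each coordinate into a queue with service rate $\lambda$. The longest queue, once it is long enough, must shrink unless some coordinate moves at speed close to $\lambda$. Since there are $d$ coordinates, at most $d$ well-separated rates can escape at any one time.

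Fix a solution $x$ and $\lambda>0$, and put $\eta=2\epsilon+h\lambda$. For each of the $2d$ functions $y=\pm x_i$, let
$$Q_y(t)=\max_{s\le t}\big[y(t)-y(s)-\lambda(t-s)\big].$$
This function is nonnegative and Lipschitz. Almost everywhere, $\dot Q_y=\dot y-\lambda$ where $Q_y>0$, and $\dot Q_y=0$ where $Q_y=0$. Put $\Psi(t)=\max_y\max_{[t-h,t]}Q_y$.

**Lemma 3.** *Almost everywhere, $\dot Q_y\le\Psi-Q_y+\eta$.*

*Proof.* Take $y=x_i$; the other sign is symmetric. Let $s$ attain the maximum defining $Q_y(t)$. Then $x_i(s)-x_i(s')\le\lambda(s-s')$ for all $s'<s$. Integrating (3) over $[s',s]$ and letting $s'\uparrow s$ gives $F_i^-(s)-x_i(s)\le\lambda$. Hence
$$\dot x_i(t)-\lambda\le F_i^+(t)-F_i^-(s)-\big(x_i(t)-x_i(s)\big).$$

The difference $F_i^+(t)-F_i^-(s)$ is at most $2\epsilon+|x_j(t')-x_j(s')|$ for some $j$, $t'\in[t-h,t]$ and $s'\in[s-h,s]$. The later of $t',s'$ lies in $[t-h,t]$, and $|t'-s'|\le t-s+h$. So
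$$|x_j(t')-x_j(s')|\le\Psi(t)+\lambda(t-s+h).$$
Also $x_i(t)-x_i(s)=Q_y(t)+\lambda(t-s)$. Together these give $\dot y-\lambda\le\Psi-Q_y+\eta$. The right side is nonnegative, so it also bounds $\dot Q_y$. ∎

For integers $n$, put $P_n=P_n(\lambda)=\max_y\max_{[n-1,n]}Q_y$. Call $\lambda$ *resonant at $n$* if one of the $d$ numbers $|x_i(n+1)-x_i(n)|$ lies in $(\lambda-24\eta,\lambda+24\eta)$.

**Lemma 4.**

1. *$P_{n+2}\le P_n+2\eta$.*
2. *If $P_{n+2}>25\eta$ and $\lambda$ is not resonant at $n$, then $P_{n+2}\le P_n-\eta$.*
3. *For $t\in[n,n+2]$, we have $\rho(x(t))\le P_n+\lambda+3\eta$.*

*Proof.* On $[n,n+2]$, consider the deficits $z_y(t)=P_n+\eta(t-n)-Q_y(t)$. Let $S\ge0$ be the least number such that all $z_y\ge-S$ on this interval. Since $h\le1$, Lemma 3 gives $\dot z_y\ge-z_y-S$. As $z_y(n)\ge0$, we get $z_y\ge-(1-e^{-2})S$. Hence $S=0$, and
$$z_y\ge0,\qquad\dot z_y\ge-z_y.\tag{6}$$
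This proves (1). By (5), $\rho(x(t))\le\epsilon+\max_yQ_y(t)+\lambda(1+h)$, which proves (3).

For (2), suppose $P_{n+2}>25\eta$ and $P_{n+2}>P_n-\eta$. Then $P_n>23\eta$ by part (1), and $z_y(t)<3\eta$ for some $y$ and some $t\in[n+1,n+2]$. By (6), $0\le z_y<3e^2\eta<23\eta$ throughout $[n,n+1]$. So $Q_y>0$ on that interval, and
$$y(n+1)-y(n)-\lambda=Q_y(n+1)-Q_y(n)=\eta+z_y(n)-z_y(n+1).$$
The last expression has absolute value less than $24\eta$. Thus $\lambda$ is resonant. ∎

**Theorem 2.** *Assume (A1)–(A5) with $\ell=0$ and $h\le1/50$. Almost surely, for every $K>0$, the set of $n$ with*
$$\rho(J_n)\ge2\epsilon\,E_h(500Kd)$$
*has upper density at most $7e^{-K}$. Outside this set, $\operatorname{Loss}(J_n)\le\frac{\epsilon}{\delta}\big(1+2E_h(500Kd)\big)+o(1)$.*

*Proof.* Define $\lambda_0=0$, $\eta_m=2\epsilon+h\lambda_m$ and $\lambda_{m+1}=\lambda_m+100\eta_m$. Then $\eta_m=2\epsilon(1+100h)^m$ and $\lambda_m\le2\epsilon E_h(100m)$. Since $\eta_{m+1}\le3\eta_m$, the intervals $(\lambda_m-24\eta_m,\lambda_m+24\eta_m)$ are disjoint. So at most $d$ of these rates are resonant at any $n$.

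Fix a solution. For $m\ge1$, put
$$p_{n,m}=\big(P_n(\lambda_m)/\eta_m-25\big)^+.$$
This is nonincreasing in $m$, and it vanishes when $\lambda_m\ge2\epsilon/\delta$. Let $N_n$ be the number of $m$ with $p_{n,m}>0$. Lemma 4(3), at the rate with index $N_n+1$, gives
$$\rho(x(t))\le\lambda_{N_n+2}\qquad(n\le t\le n+2).\tag{7}$$

Let $\theta=1+1/(4d)$ and $V_n=\sum_{m\ge1}\theta^mp_{n,m}$. Since $P_n\le2\epsilon/\delta$, we have $0\le V_n\le C$, with $C$ independent of $n$ and of the solution.

Write $N=N_{n+2}$. For $m\le N$, Lemma 4 shows that $p_{n+2,m}-p_{n,m}$ is at most $2$ if $\lambda_m$ is resonant, and at most $-1$ otherwise. For $m>N$ the difference is at most $0$. Therefore
$$V_{n+2}-V_n\le3d\,\theta^N-\sum_{m=1}^N\theta^m\le3d\,\theta^N-4d(\theta^N-1)=d(4-\theta^N).$$
Summing shows that the average of $\theta^{N_n}$ over $n=0,2,\dots,2W-2$ is at most $4+C/W$.

Suppose that $\rho(x(t))\ge2\epsilon E_h(500Kd)$ somewhere on $[n,n+2]$. Then (7) gives $N_n+2\ge5Kd$. Since $\log\theta\ge1/(5d)$, this implies $\theta^{N_n}\ge\theta^{-2}e^K$. The proportion of such $t$ in $[0,2W]$ is thus at most $\theta^2e^{-K}(4+C/W)$, for every solution.

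The condition on $\rho$ defines a closed set. By Lemma 1 and Fatou's lemma, the same bound holds for the upper limit, as $s\to\infty$, of the corresponding proportion for $\bar x$ on $[s,s+2W]$. Average over consecutive windows, let $W\to\infty$, and note that $4\theta^2<7$. The loss bound follows from (2). ∎

## 6 A matching travelling wave

Averaging smooths a front as it travels along a chain of agents. Delays can undo this smoothing, if the leading part of the front is read late and the trailing part is read promptly. We place one rising and one falling front on a ring.

Let $h\le1$, $\gamma\ge1/2$ and $d\ge16$. Put
$$m=\lfloor d/2\rfloor,\qquad v=1+h/2,\qquad L=mv/4.$$
Let $\kappa$ be the largest number in $(0,1/2]$ with
$$q\kappa^2\le h\kappa/2+\delta,\qquad\text{where }q=\tfrac12v^2e^{\kappa v}.\tag{8}$$
Then $1/2\le q\le3$. Either $\kappa=1/2$, or equality holds in (8), in which case $\kappa\ge\max\{h/6,\sqrt{\delta/3}\}$. In both cases $\kappa\ge\omega/8$.

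Define $B,R>0$ by
$$R=BE_\kappa(L),\qquad20B+(\delta+\delta/\kappa)R=\epsilon.\tag{9}$$
Let $\phi$ be the odd $C^1$ function with $\phi'(z)=BE_\kappa(L-|z|)$ on $[-L,L]$ and $\phi(z+2L)=-\phi(z)$. Its period is $mv$. If $y(z)$ is the distance from $z$ to the nearest odd multiple of $L$, then
$$|\phi'|=BE_\kappa(y),\qquad|\phi''|=Be^{\kappa y}=B+\kappa|\phi'|\ \text{ a.e.},\qquad\kappa|\phi|+|\phi'|\le R.\tag{10}$$
The last inequality holds because $\kappa\phi+\phi'$ equals $R$ at $0$ and has derivative $-B$ on $(0,L)$. Put $g=\phi+\phi'$.

**Lemma 5.** *There is a nondecreasing function $\psi$ with $\psi(z)\in[z+v-h,z+v]$ and $|g(z)-\gamma\phi(\psi(z))|\le\epsilon$ for all $z$.*

*Proof.* For $0\le w\le v$, Taylor's formula and (10) give
$$|\phi(z+w)-\phi(z)-w\phi'(z)|\le q\big(B+\kappa|\phi'(z)|\big).$$
So at $w=1\pm h/2$, the difference $\phi(z+w)-g(z)$ equals $\pm\frac h2\phi'(z)$ up to this error. By (8) and the intermediate value theorem, some $\psi_0(z)\in[z+v-h,z+v]$ satisfies
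$$|\phi(\psi_0(z))-g(z)|\le3B+(\delta/\kappa)|\phi'(z)|.$$
Using (9) and (10),
$$|g(z)-\gamma\phi(\psi_0(z))|\le3B+(\delta/\kappa)|\phi'(z)|+\delta|g(z)|\le\epsilon-17B.$$

Now set $\psi(z)=\sup_{z'\le z}\psi_0(z')$. It is nondecreasing and lies in the required interval. Only $z'\in[z-h,z]$ matter in the supremum.

If $y(z)<3$, then $|\phi'|\le BE_{1/2}(9/2)<17B$ on $[z,z+v]$. Replacing $\psi_0$ by $\psi$ therefore costs at most $17B$.

If $y(z)\ge3$, then $\phi$ is monotone on $[z-3,z+3]$, say increasing. On $[z-1,z]$ we have $\phi'\ge2B$, hence $|\phi''|\le\phi'$, so $g$ is nondecreasing there. Consequently $\gamma\phi(\psi_0(z'))\le g(z')+\epsilon\le g(z)+\epsilon$ for all $z'\in[z-h,z]$. Taking the supremum gives $\gamma\phi(\psi(z))\le g(z)+\epsilon$. Finally, $\gamma\phi(\psi(z))\ge\gamma\phi(\psi_0(z))\ge g(z)-\epsilon$. The decreasing case is symmetric. ∎

**Theorem 3.** *Let $0\le h\le1$, $1/2\le\gamma<1$ and $d\ge16$, and fix step-sizes satisfying (A2). There are a deterministic $d$-state problem and a noiseless run of (1), satisfying (A1)–(A5) with $\ell=0$, with the following properties. Every agent updates at every step, and messages arrive in order. At every $n$, we have $\rho(J_n)\ge c_*$ and every greedy policy has loss at least $c_*/\delta$, where*
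$$c_*\ge\frac{\gamma e^{-\kappa v}(1-4/m)\,\epsilon}{20/E_\kappa(L)+\delta+\delta/\kappa}\ge\frac\epsilon{150}\min\Big\{E_h\Big(\frac d{72}\Big),\ \frac\omega\delta\Big\}.\tag{11}$$

*Proof.* Put $c_*=\gamma BE_\kappa(L-v)$. Take ring states $i=0,\dots,m-1$, each of which moves to $i+1\pmod m$ at no cost. Each has a companion $i'$, which can move to $i+1$ at no cost or stay where it is at cost $c_*$. If $d$ is odd, add an isolated cost-free state with zero iterates and errors. Then $J^*=0$.

Write $z=t(n)+iv$ and prescribe $J_n(i)=\phi(z)$. At step $n$, agent $i$ reads $J_{n'}(i+1)$, where $n'\ge0$ is least with
$$t(n')\ge\psi(z)-(i+1)v.$$
The right side lies in $[t(n)-h,t(n)]$ and is nondecreasing in $n$. So the age is at most $h$ and the messages arrive in order.

Choose $e_n(i)$ to make (1) hold. Since $\phi'$ is uniformly continuous and $a(n)\to0$,
$$e_n(i)=g(z)-\gamma\phi(\psi(z))+o(1).$$
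Lemma 5 gives (A1).

Give $i'$ the same initial value and error as $i$, and the same delay in reading $i+1$. All other delays are zero. The extra action can only lower a backup, so induction gives $J_n(i')\le J_n(i)$.

At every $n$, some $i$ has $z\in[-v,0)$ modulo $mv$. For that $i$,
$$J_n(i)<0,\qquad\gamma\big(J_n(i+1)-J_n(i)\big)>c_*.$$
Thus the residual at $i$ exceeds $c_*$. Also $c_*+\gamma J_n(i')<\gamma J_n(i+1)$, so every greedy policy stays at $i'$ forever and pays $c_*/\delta$.

Rescaling the integral that defines $E_\kappa$ gives $E_\kappa(L-v)\ge e^{-\kappa v}(1-v/L)E_\kappa(L)$. With (9), this is the first inequality in (11). For the second, the numerator is at least $\epsilon/9$. Moreover $\delta+\delta/\kappa\le12\delta/\omega$, and $E_\kappa(L)\ge E_{h/8}(d/9)=8E_h(d/72)$. ∎

Theorems 1–3 together give the law in the abstract. In particular, for any fixed $h>0$, no residual bound independent of the discount can be polynomial in $d$.

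## 7 The exact constant

Here $\ell=0$ and $h\le1$. Formula (4) expresses $x_i(t)$ as the value of a control problem that runs backwards in time with exponential holding times. We compare two starting times by letting one controller imitate the other. The imitator must not see its own future holding times.

**Lemma 6.** *For every $\chi<4$ there are $N$ and jointly defined sequences $(\xi_n)_{n\le N}$ and $(\xi'_n)_{n\le N}$, each i.i.d. exponential with mean one, such that:*

1. *$\xi_n$ is independent of $(\xi_j,\xi'_j)_{j<n}$;*
2. *$Z=\sum_n(\xi'_n-\xi_n)$ is bounded, has mean zero, and has variance greater than $\chi N$.*

*Proof.* For an exponential variable $\xi$, the quotient $\lfloor\xi/A\rfloor$ and the remainder $\zeta=\xi\bmod A$ are independent. Also $\operatorname{Var}\zeta\to1$ as $A\to\infty$. We give both sequences the same quotients and couple only the remainders.

Let $X,X'$ each be a block of $b$ i.i.d. remainders, coupled so that their sums $\Sigma X$ and $\Sigma X'$ sit at opposite quantiles. The standardized sums converge in law to a Gaussian and have second moment one. Their quantile functions therefore converge in $L^2$. By symmetry of the Gaussian,
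$$\operatorname{Var}(\Sigma X'-\Sigma X)/b\to4\operatorname{Var}\zeta\qquad(b\to\infty).$$

Take independent copies $(X_l,X_l')$ for $0\le l\le r$, and let $N=rb$. Use the blocks $X_1,\dots,X_r$ for $\xi$, and $X'_0,\dots,X'_{r-1}$ for $\xi'$. The lag of one block gives the first property. The sum $Z$ is bounded and centred, with variance at least $(r-1)\operatorname{Var}(\Sigma X'-\Sigma X)$. Choose $A$, then $b$, then $r$ large. ∎

For a solution $x$ and $u\in\mathbb R$, put
$$\Delta(u)=\frac\delta{2\epsilon}\sup_{i,t}\big(x_i(t+u)-x_i(t)\big).$$
Thus $D(u)=\max\{\Delta(u),\Delta(-u)\}$.

**Lemma 7.** *Fix $\chi\in[1,4)$, and let $\beta>0$ solve $\chi\beta^2/2=h\beta+\delta$. There are $b_0,\omega_0>0$, depending only on $\chi$, such that if $\omega\le\omega_0$, every solution satisfies $D(u)\le\beta u+b_0\omega$ for all $u\ge0$.*

*Proof.* Take $N$ and $Z$ from Lemma 6. Let $a^*(i,t)$ be a Borel choice of minimizing action in $g_i(t)$. Start from $i_0=i$, $s_0=t+u$ and $s'_0=t$. At step $n$, use the action $a_n=a^*(i_{n-1},s'_{n-1}-\xi'_n)$, and draw $i_n$ from $p(\cdot\mid i_{n-1},a_n)$ with fresh randomness. Set
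$$s_n=s_{n-1}-\xi_n-\sigma_{i_ni_{n-1}}(s_{n-1}-\xi_n),$$
and define $s'_n$ in the same way from $s'_{n-1}$ and $\xi'_n$.

By Lemma 6, $\xi_n$ is independent of $(i_{n-1},s_{n-1})$. So (4) gives
$$\mathbb E\,x_{i_{n-1}}(s_{n-1})=\mathbb E\,g_{i_{n-1}}(s_{n-1}-\xi_n)\le\mathbb E\big[c(i_{n-1},a_n)+\gamma x_{i_n}(s_n)\big]+\epsilon.$$
The pair $(i_{n-1},s'_{n-1})$ depends only on earlier primed variables and on the fresh randomness, so it is independent of $\xi'_n$. As $a_n$ is optimal for the primed process,
$$\mathbb E\,x_{i_{n-1}}(s'_{n-1})\ge\mathbb E\big[c(i_{n-1},a_n)+\gamma x_{i_n}(s'_n)\big]-\epsilon.$$
Subtracting and iterating yields
$$\frac\delta{2\epsilon}\big(x_i(t+u)-x_i(t)\big)\le1-\gamma^N+\gamma^N\,\mathbb E\Delta(s_N-s'_N),\qquad|s_N-s'_N-u-Z|\le Nh.\tag{12}$$

The ratio $\beta/\omega$ is bounded above and below by positive constants. Since $\operatorname{Var}Z>\chi N$, for small $\omega$ we have
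$$\log\mathbb Ee^{\pm\beta Z}=\tfrac12\beta^2\operatorname{Var}Z+O(\beta^3)\ge N\big(h\beta+\log(1/\gamma)\big).\tag{13}$$

Let $b_0=N+\sup|Z|$ and $S=\sup_{u\ge0}(\Delta(u)-1+e^{-\beta u})$. For $0\le u\le b_0$, Lemma 2 gives $\Delta(u)\le b_0\omega$. For $u>b_0$ we have $s_N\ge s'_N$, and (12) and (13) give
$$\Delta(u)\le1+\gamma^NS-\gamma^Ne^{-\beta(u+Nh)}\,\mathbb Ee^{-\beta Z}\le1-e^{-\beta u}+\gamma^NS.$$
So $S\le\max\{b_0\omega,\gamma^NS\}$, whence $S\le b_0\omega$. The same argument with $-Z$ bounds $\Delta(-u)$. ∎

Let $\mathcal W(\gamma,h)$ be the least constant that bounds $\limsup_n\operatorname{Loss}(J_n)$ almost surely, for every finite problem and every run satisfying (A1)–(A5) with $\ell=0$.

**Theorem 4.** *As $\gamma\to1$ and $h\to0$, at any relative rate,*
$$\mathcal W(\gamma,h)=(1+o(1))\;\epsilon\;\frac{h+\sqrt{h^2+8(1-\gamma)}}{2(1-\gamma)^2}.$$

*Proof.* For the lower bound, let $d\to\infty$ in the first inequality of (11). This gives
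$$\mathcal W\ge\frac{\gamma e^{-\kappa v}\epsilon\kappa}{(1+\kappa)\delta^2}.$$
As $\omega\to0$, we have $\kappa\to0$, $q\to1/2$ and equality in (8). Hence $\kappa\sim(h+\sqrt{h^2+8\delta})/2$.

For the upper bound, fix $\chi$ and a solution. Let $\Gamma=\sup_{u>0}D(u)/u\le\omega$, so that $2\epsilon\Gamma/\delta$ is the Lipschitz constant of $x$. Almost everywhere, $\dot x_i(t)=\int_0^\infty e^{-r}(g_i(t)-g_i(t-r))\,dr$. Therefore
$$\Gamma\le\delta+\Gamma h+\int_0^\infty e^{-r}D(r)\,dr.$$

Fix $U>0$. We have $D(r)\le\Gamma r$ for all $r$, and $D(r)\le D(U)+\Gamma(r-U)$ for $r\ge U$. So the integral is at most $\Gamma-e^{-U}(\Gamma U-D(U))$. Using $\delta+\Gamma h\le\omega^2$ and Lemma 7, we obtain
$$\Gamma\le\beta+b_0\omega/U+e^U\omega^2/U.$$
Let $\omega\to0$ and then $U\to\infty$. This gives $\Gamma\le(1+o(1))\beta$, uniformly over all problems and solutions.

By (5), $\rho(x(t))\le\epsilon+2\epsilon\Gamma(1+h)/\delta$. Since $\delta=o(\beta)$, Lemma 1 and (2) give $\mathcal W\le(1+o(1))\,2\epsilon\beta/\delta^2$. Finally, $\beta=(h+\sqrt{h^2+2\chi\delta})/\chi$. Let $\chi\uparrow4$. ∎

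## 8 Applications

### 8.1 Verifying the assumptions

Take $a(n)=1/(n+2)$, and suppose that each $\nu(n,i)/n$ has a positive limit. Then $t_i(n)-\log n$ converges, so (A4) holds. If $\tau_{ji}(n)\le\vartheta n$ eventually, with $\vartheta<1$, then (A5) holds with $\ell=0$ and $h=-\log(1-\vartheta)$.

In the experiments of [10], the agents exchange information with a fixed probability $p_c>0$ at each step. With independent exchanges the delays are $O(\log n)$ almost surely, so $h=0$. Raising $p_c$ therefore changes none of the limiting bounds above.

### 8.2 Removing the amplification

Suppose that all agents update at every step, and that every iterate is sent with its step number. Suppose also that each message has arrived by the time its age reaches $h$, where $0<h\le1$. A *buffered* receiver uses the newest message of age at least $h$, or the initial value if there is none, and ignores fresher messages.

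**Corollary 1.** *Under (A1)–(A3), buffered receivers achieve*
$$\limsup_n\operatorname{Loss}(J_n)\le\frac{2\gamma(1+h)\epsilon}{(1-\gamma)^{3/2}}\quad\text{almost surely.}$$
*Receivers that use the newest available message can have loss at least $h\epsilon/(150(1-\gamma)^2)$ at every step, whenever $\gamma\ge1/2$ and $d\ge\max\{16,\ 72h^{-1}\log(1+h^2/\delta)\}$.*

*Proof.* With buffering, the age on every link between distinct agents tends to $h$. Apply Theorem 1 with jitter $0$ and latency $h$.

For the second statement, use the run of Theorem 3, and regard the messages with index at most $n'$ as having arrived by step $n$. The condition on $d$ gives $E_h(d/72)\ge h/\delta$. ∎

## 9 Summary and conclusions

Communication does offset bias in A2VI, but the effect appears in the residual and the policy, while the worst-case value error is unchanged. Once the jitter exceeds the order of $\max\{1/d,\sqrt{1-\gamma}\}$, the worst-case residual grows exponentially in $hd$ until it saturates at order $\epsilon h/(1-\gamma)$. A constant latency $\ell$ costs at most a factor $1+\ell$ in the bound of Theorem 1.

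We have not determined the best constant in the exponent $\Theta(hd)$, and Theorem 2 is proved only for $h\le1/50$. The examples coordinate the delays with the errors. The typical loss under independent random delays of non-vanishing age remains open.
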